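# Uncomputability of the Strong Converse Exponent of Catalytic Quantum Information Decoupling under the Trace Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the fidelity, the strong converse exponent of quantum information decoupling is governed by the sandwiched Rényi divergence of order $1/2$ to $1$. Li and Yao, who proved this, asked which Rényi divergence takes its place under the trace distance. We show that no computable formula gives the exponent of catalytic decoupling. For finite-dimensional i.i.d. states with rational entries, at any fixed rational rate, no algorithm approximates it within any fixed additive constant. This holds whether the ideal state of the reference is optimized or fixed. Without a catalyst, and with the reference state optimized, comparing the exponent with a given rational number is undecidable. For a classical reference with fixed marginal, in contrast, we determine the catalytic exponent at all rates. It is a single-letter expression in the sandwiched Rényi mutual information of order $1/2$ to $1$.

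## I. Introduction

When a quantum information task is attempted at an impossible rate, its performance usually decays exponentially. The best rate of decay is the strong converse exponent. Determining such exponents has been a principal way of deciding which quantum Rényi divergences have operational meaning.

Li and Yao [1] showed in this way that the sandwiched Rényi divergence [2, 3] is meaningful for $\alpha\in(\frac12,1)$. One of their tasks is quantum information decoupling [4, 5], in which the holder of $A$ removes the correlation in $\rho_{RA}^{\otimes n}$ by discarding $nr$ qubits. With performance measured by the squared fidelity, they obtained the exponent

$$\sup_{1/2\le\alpha\le1}\frac{1-\alpha}{\alpha}\big\{I_\alpha^{*,\mathrm{reg}}(R:A)_\rho-2r\big\},$$

where $I_\alpha^{*,\mathrm{reg}}$ is a regularized sandwiched Rényi mutual information. They left open the problem of finding the exponents under the trace distance and, especially, of identifying the correct Rényi divergence. The Fuchs–van de Graaf inequalities show that the exponents under the two measures differ by at most a factor of two.

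In this paper we answer this question for decoupling. Our results are as follows.

- **Quantum reference, with a catalyst** (Theorems 3 and 4). The trace-distance exponent cannot be computed from a rational description of $\rho_{RA}$, even within an arbitrarily large additive constant. This holds for the criterion of [1], which optimizes the ideal state of $R$, and for the criterion that fixes it to be $\rho_R$.
- **Quantum reference, without a catalyst** (Theorem 3). Under the criterion of [1], it is undecidable whether the exponent is at least a given rational number.
- **Classical reference** (Theorem 6). With a catalyst and with the ideal state of $R$ fixed, the exponent is $\max_{1/2\le\alpha\le1}(1-\alpha)\{\bar I^*_\alpha(R:A)_\rho-2r\}$, where $\bar I^*_\alpha$ is defined in Eq. (2).

Thus the sandwiched divergence of order $1/2$ to $1$ remains the answer for a classical reference. For a quantum reference, every formula that an algorithm can evaluate must fail.

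To prove uncomputability, we encode a nonlocal game in a pure state on $RAB$. In a light component of this state, $A$ and $B$ are maximally entangled. In a heavy component, they hold a losing combination of questions and answers. Under the trace distance, the light component is useful only if local filters on $A$ and $B$ remove the heavy one. The purified catalyst acts as entanglement between $A$ and $B$, and a perfect strategy for the game provides such filters. The main work is the converse: good filters on $n$ copies yield a strategy for the $n$-fold game. We then apply $\mathsf{MIP}^*=\mathsf{RE}$ [6] and parallel repetition [7]. For a classical reference, we combine the change-of-measure and pinching method of [1, 8] with postselected teleportation.

*Prior works.* Trace-distance strong converse bounds in terms of the Petz divergence were obtained in [9, 10]. Exact exponents are now known for two-universal hash ensembles [11, 12], and for Haar-random decoupling towards the maximally mixed state [11]. These results concern prescribed random protocols, whereas we optimize the protocol. Berta and Yao [13] found that trace-distance exponents of partially smoothed quantities take different forms for classical and pure states. Further exact decoupling exponents under the purified distance appear in [14, 15], and [14] raises the trace-distance problem again.

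Hardness and uncomputability results for channel capacities include [16–18]; we do not use them. Encoding a game by its losing pairs, with projections attached to question–answer pairs, follows [19]. Our decomposition of a state by the size of its Schmidt coefficients is in the spirit of [20].

## II. Preliminaries

### A. Basic notation

All systems are finite-dimensional and logarithms are to base $2$. We write $\pi$ for a maximally mixed state and $\Psi=|\Psi\rangle\langle\Psi|$ for the standard maximally entangled state. Spectral projections are written $\{X\ge t\}$, and $P^\perp=\mathbb 1-P$. The state $\kappa=\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ is a random bit shared by $R$ and $A$.

For positive semidefinite $\rho,\sigma$, let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, $Q(\rho,\sigma)=\operatorname{Tr}\sqrt\rho\sqrt\sigma$, and

$$T(\rho,\sigma)=\min_{0\le M\le\mathbb 1}\big\{\operatorname{Tr}\rho(\mathbb 1-M)+\operatorname{Tr}\sigma M\big\}.$$

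For states, $T(\rho,\sigma)=1-\frac12\|\rho-\sigma\|_1$. All three functions are non-decreasing in each argument and under quantum channels. We also have $F(u\rho u^\dagger,\sigma)=F(\rho,u^\dagger\sigma u)$ for every operator $u$, and

$$\frac{F^2(\rho,\sigma)}{\operatorname{Tr}\rho+\operatorname{Tr}\sigma}\le T(\rho,\sigma)\le Q(\rho,\sigma)\le F(\rho,\sigma).\tag{1}$$

The first inequality follows by measuring the optimal test and applying Cauchy–Schwarz. The second is the Powers–Størmer inequality.

### B. Quantum Rényi divergences

Let $D$ be the relative entropy and $I$ the mutual information. The sandwiched Rényi divergence and mutual information are

$$D^*_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad \bar I^*_\alpha(R:A)_\rho=\min_{\sigma_A}D^*_\alpha(\rho_{RA}\|\rho_R\otimes\sigma_A).\tag{2}$$

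For $\alpha\ge\frac12$, $D^*_\alpha$ is additive, obeys data processing, and is non-increasing in $\sigma$. We use four further known facts.

1. For states and $\alpha\in[\frac12,1)$, $T(\rho,\sigma)\le\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}\le2^{-(1-\alpha)D^*_\alpha(\rho\|\sigma)}$, by [21] and the Araki–Lieb–Thirring inequality.
2. For $\alpha\ge\frac12$, $\bar I^*_\alpha$ is additive [22], and $\bar I^*_\alpha(R:AC)\le\bar I^*_\alpha(R:A)+2\log|C|$ [23].
3. There are states $\sigma^u_k$ on $A^k$ and numbers $v_k\le\mathrm{poly}(k)$ such that $\sigma^u_k$ has at most $v_k$ distinct eigenvalues and $\sigma^{\otimes k}\le v_k\sigma_k^u$ for every state $\sigma$ [22].
4. Let $(\tau_i,\sigma_i)$, $1\le i\le n$, range over a fixed finite set of pairs of states with finite relative entropy. If a test accepts $\bigotimes_i\tau_i$ with probability at least $\frac13$, it accepts $\bigotimes_i\sigma_i$ with probability at least $2^{-\sum_iD(\tau_i\|\sigma_i)-o(n)}$. This strong converse follows from data processing for $D^*_\alpha$ as $\alpha\searrow1$.

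### C. Nonlocal games

Unless stated otherwise, a game has a question set $\mathcal Q$ and an answer set $\mathcal A$, and its two questions are independent and uniform. Let $\mathcal X=\mathcal Q\times\mathcal A$. Each ordered pair $(x,y)\in\mathcal X^2$ is winning or losing. The supremum of the winning probability over entangled strategies is $\operatorname{val}(\mathcal G)$. The game $\mathcal G^n$ is the $n$-fold parallel repetition, in which every coordinate must be won.

An *equality game* is one in which $((q,a),(q',a'))$ wins exactly when $f_{qq'}(a)=f'_{qq'}(a')$, for functions that are both the identity when $q=q'$. A *perfect model* is a family of projections $W_x$ on some $\mathbb C^{d_0}$ such that $\sum_aW_{(q,a)}=\mathbb 1$ for every $q$, and $W_xW_y=0$ for every losing pair.

The following consequence of [6, 7] is derived in the Appendix.

**Lemma 1.** *From a Turing machine $\mathsf M$ and an integer $h\ge1$, one can compute an equality game $\mathcal G$ with $|\mathcal A|\ge3$ and the following properties. If $\mathsf M$ halts, $\mathcal G$ has a perfect model. Otherwise, $\operatorname{val}(\mathcal G^n)\le2^{-hn}$ for all $n$.*

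We say that a game has *degree at most $\Delta$* if, for each $(q,q')$, the first player's answers can be partitioned into classes so that:

- whether $(a,a')$ wins depends on $a$ only through its class;
- each $a'$ wins with at most $\Delta$ classes;
- for $q=q'$, the classes are singletons and the winning relation is reflexive and symmetric.

Our main technical tool is the next proposition, proved in Section VI. Its projections need not form measurements, and its bounds do not depend on any dimension.

**Proposition 2.** *Let $C=1200$ and $0<\delta\le2^{-6}$, and let $\mathcal G$ have degree at most $1/\delta$. Let $|\Phi\rangle$ be a bipartite pure state, and let $P_x$ and $\Pi_x$, $x\in\mathcal X$, be projections on its two parts. If*

$$\frac1{|\mathcal Q|}\sum_x\langle\Phi|P_x\otimes\Pi_x|\Phi\rangle\ge\delta\quad\text{and}\quad\sum_{(x,y)\ \mathrm{losing}}\langle\Phi|P_x\otimes\Pi_y|\Phi\rangle\le\delta^{C},$$

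*then $\operatorname{val}(\mathcal G)\ge\delta^{C}$.*

## III. Problems and Main Results

### A. Quantum information decoupling

A decoupling scheme $\mathcal D$ consists of a catalyst $\tau_{A'}$ and an isometry $U:AA'\to\bar A\tilde A$. The system $\tilde A$ is discarded, leaving $\rho_{R\bar A}=\operatorname{Tr}_{\tilde A}U(\rho_{RA}\otimes\tau_{A'})U^\dagger$. The scheme is *standard* if $A'$ is trivial. Its performance and the strong converse exponent are

$$\mathfrak P(\rho,\mathcal D)=\max_{\omega_R,\,\omega_{\bar A}}T(\rho_{R\bar A},\omega_R\otimes\omega_{\bar A}),$$

$$E_{\rm sc}(\rho,r)=\inf\Big\{\limsup_{n\to\infty}\frac{-1}n\log\mathfrak P(\rho^{\otimes n},\mathcal D_n)\ \Big|\ \limsup_{n\to\infty}\frac1n\log|\tilde A_n|\le r\Big\},$$

where the maximum is over states. These are the definitions of [1] with $F^2$ replaced by $T$. We write $E^{\rm std}_{\rm sc}$ when only standard schemes are allowed. We write $\bar E_{\rm sc}$ when catalysts are allowed but $\omega_R$ is fixed to be the actual marginal.

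### B. Quantum reference

**Theorem 3.** *From a Turing machine $\mathsf M$ and an integer $g\ge1$, one can compute a state $\rho_{RA}$ with rational entries and a rational number $e$ such that, for all $r\in[0,g]$:*

*(i) if $\mathsf M$ does not halt, then $E_{\rm sc}(\rho,r)=E^{\rm std}_{\rm sc}(\rho,r)=e-r$;*

*(ii) if $\mathsf M$ halts, then $E_{\rm sc}(\rho,r)\le e-r-g$ and $E^{\rm std}_{\rm sc}(\rho,r)<e-r$.*

**Theorem 4.** *From the same input, one can compute a state $\bar\rho_{RA}$ with rational entries and a rational number $\bar e$ such that, for all $r\in[0,g]$:*

*(i) if $\mathsf M$ does not halt, then $\bar E_{\rm sc}(\bar\rho,r)\ge\bar e-r$;*

*(ii) if $\mathsf M$ halts, then $\bar E_{\rm sc}(\bar\rho,r)\le\bar e-r-g$.*

Taking $g$ larger than the rate and than twice the permitted error gives the following.

**Corollary 5.** *Fix a rational $r\ge0$ and any $\varepsilon>0$. No algorithm, given a state with rational entries, always returns $E_{\rm sc}(\rho,r)$ within additive error $\varepsilon$. The same holds for $\bar E_{\rm sc}(\rho,r)$. It is also undecidable whether $E^{\rm std}_{\rm sc}(\rho,r)$ is at least a given rational number.*

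### C. Classical reference

**Theorem 6.** *If $\rho_{RA}=\sum_xp_x|x\rangle\langle x|_R\otimes\rho^x_A$ and $r\ge0$, then*

$$\bar E_{\rm sc}(\rho,r)=\max_{1/2\le\alpha\le1}(1-\alpha)\big\{\bar I^*_\alpha(R:A)_\rho-2r\big\}.\tag{3}$$

*The inequality "$\ge$" holds for every state $\rho_{RA}$.*

The restriction to $\alpha\ge\frac12$ matters even for classical states. For $\kappa$ and $r<\frac12$, Eq. (3) gives $\frac12-r$, half of the value obtained by maximizing over $\alpha\in[0,1]$.

## IV. Proof of the Strong Converse Exponent for a Classical Reference

### A. Two elementary operations

Given a projection $P$, apply the isometry $P\otimes|0\rangle+P^\perp\otimes|1\rangle$ and discard the new qubit. This *flagged projection* costs one qubit, and its output on $X\ge0$ dominates $PXP$.

Next, for a system $S$ and a copy $S'$,

$$\langle\Psi|_{SS'}(X\otimes\pi_{S'})|\Psi\rangle_{SS'}=|S|^{-2}\operatorname{Tr}_SX.\tag{4}$$

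So instead of discarding $S$, we may attach the catalyst $\pi_{S'}$ and apply a flagged projection onto $\Psi$. This is postselected teleportation. For $j\ge0$, it converts schemes of rate $r+j/2$ into schemes of rate $r$. The new output dominates $2^{-nj-o(n)}$ times the old output, tensored with a pure state. In particular,

$$\bar E_{\rm sc}(\rho,r)\le\bar E_{\rm sc}(\rho,r+j/2)+j.\tag{5}$$

### B. Proof of the achievability part

First let $\rho_{RA}$ be arbitrary, and let $\tau_{RA}$ be a state supported in the support of $\rho_{RA}$. Fix $j\ge0$ and $\mu\in[0,1]$, with $\mu I(R:A)_\tau<2r+j$ or $\mu=0$. Put $n_1=\lfloor\mu n\rfloor$ and $n_2=n-n_1$.

The decoupling theorem [4] (see also the Appendix of [1]) says that any rate above $\frac12I(R:A)_\tau$ decouples copies of $\tau$ with vanishing trace distance. Apply it to the first $n_1$ copies. We obtain schemes of rate at most $r+j/2$ that take $\tau^{\otimes n}$ to within $o(1)$ of $\tau_R^{\otimes n_1}\otimes\omega_n\otimes\tau_{RA}^{\otimes n_2}$, for some states $\omega_n$.

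Let $\rho_n$ be their output on $\rho^{\otimes n}$, and let $\sigma_n=\rho_R^{\otimes n}\otimes\omega_n\otimes\tau_A^{\otimes n_2}$. A test $M$ either rejects or accepts the output on $\tau^{\otimes n}$ with probability at least $\frac12$. By Fact 4, in these two cases respectively,

$$\operatorname{Tr}\rho_n(\mathbb 1-M)\ge2^{-nD(\tau\|\rho)-o(n)}\quad\text{or}\quad\operatorname{Tr}\sigma_nM\ge2^{-nD(\tau_R\|\rho_R)-n_2I(R:A)_\tau-o(n)}.$$

Postselected teleportation reduces the rate to $r$ with performance at least $T(2^{-nj-o(n)}\rho_n,\sigma_n)$. Thus only the first bound acquires the factor $2^{-nj}$.

Write $J(\tau)=D(\tau_{RA}\|\rho_R\otimes\tau_A)=D(\tau_R\|\rho_R)+I(R:A)_\tau$. Optimizing $\mu$ and using $D(\tau_R\|\rho_R)\le D(\tau\|\rho)$ gives

$$\begin{aligned}\bar E_{\rm sc}(\rho,r)&\le\min_{j\ge0}\max\{D(\tau\|\rho)+j,\ J(\tau)-2r-j\}\\&=\max_{1/2\le\alpha\le1}\big\{\alpha D(\tau\|\rho)+(1-\alpha)(J(\tau)-2r)\big\}.\end{aligned}$$

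The last objective is continuous and convex in $\tau$, and affine in $\alpha$. By Sion's theorem we may minimize over $\tau$ inside the maximum. Suppose that $\sigma_A$ has full rank and that $\rho$ commutes with $\rho_R\otimes\sigma_A$. We use $J(\tau)\le D(\tau\|\rho_R\otimes\sigma_A)$ and choose $\tau\propto\rho^\alpha(\rho_R\otimes\sigma_A)^{1-\alpha}$ to get

$$\bar E_{\rm sc}(\rho,r)\le\max_{1/2\le\alpha\le1}(1-\alpha)\{D^*_\alpha(\rho\|\rho_R\otimes\sigma_A)-2r\}.\tag{6}$$

Now let $R$ be classical. Let $\tilde\rho$ be the pinching of $\rho^{\otimes k}$ by the spectral projections of $\sigma^u_k$. It can be produced by discarding a system of dimension at most $v_k$, and it commutes with $\rho_R^{\otimes k}\otimes\sigma_k^u$. Data processing and Fact 3 give

$$D^*_\alpha(\tilde\rho\|\rho_R^{\otimes k}\otimes\sigma^u_k)\le k\bar I^*_\alpha(R:A)_\rho+\log v_k.$$

Working in blocks of $k$ copies, discarding leftover copies and using Eq. (5), we have

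$$\bar E_{\rm sc}(\rho,r)\le\frac1k\bar E_{\rm sc}(\tilde\rho,kr)+\frac{2\log v_k}k.$$

Apply Eq. (6) to $\tilde\rho$ and let $k\to\infty$. ∎

### C. Proof of the optimality part

Attaching a catalyst and applying an isometry do not change $\bar I^*_\alpha$. For any state, any scheme and $\alpha\in[\frac12,1)$, Facts 1 and 2 therefore give

$$-\log T(\rho_{R^n\bar A},\rho_R^{\otimes n}\otimes\omega_{\bar A})\ge(1-\alpha)\big\{n\bar I^*_\alpha(R:A)_\rho-2\log|\tilde A|\big\}.$$

This completes the proof of Theorem 6. ∎

## V. Proof of Uncomputability for a Quantum Reference

### A. The state associated with a game

Given $\mathsf M$ and $g$, put $s=2g+10$. Take the game $\mathcal G$ of Lemma 1 with $h=2(Cs+2)$. Let $m=|\mathcal A|$, $V=|\mathcal X|$ and $\eta=1/\lceil\log m\rceil\le\frac12$. Choose positive integers $K,b,N,d$, in this order, with

$$K^{2\eta}\ge m^2V^22^{s(C+2)},\qquad2^b\ge4K^4m2^s,\qquad N=K^22^{b^2},\qquad d=VN.\tag{7}$$

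Let $A$ and $B$ be copies of $\mathbb C^{\mathcal X}\otimes\mathbb C^N$, and let $R=R_1R_2$ be a copy of $AB$. On $AB$ define

$$\Gamma=\sum_{(x,y)\ \mathrm{losing}}\big(|x\rangle\langle x|\otimes\mathbb 1_N\big)\otimes\big(|y\rangle\langle y|\otimes\mathbb 1_N\big),\qquad\Omega=\mathbb 1+(d-1)\Psi+(K-1)\Gamma.$$

Every pair $(x,x)$ wins, so $\Gamma\Psi=0$. Thus $\Omega$ equals $d$ on the range of $\Psi$, $K$ on the range of $\Gamma$, and $1$ elsewhere. Put $p=d^2/\operatorname{Tr}\Omega^2$, so that $1/(2K^2)\le p\le1$, and define

$$|\psi\rangle=\sqrt p\,\Omega_R|\Psi\rangle_{R_1A}|\Psi\rangle_{R_2B},\qquad\gamma_{RA}=\operatorname{Tr}_B|\psi\rangle\langle\psi|.\tag{8}$$

The state $\gamma$ has rational entries. Both $\psi_R$ and $\psi_{AB}$ equal $\xi:=p\,\Omega^2/d^2$. Moreover,

$$\langle\Psi|_R|\psi\rangle=\sqrt p\,|\Psi\rangle_{AB},\qquad\frac{\mathbb 1+(K^2-1)\Gamma}{d^2}\le\frac\xi p\le\Psi+\frac{\mathbb 1+K^2\Gamma}{d^2}.\tag{9}$$

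Finally, set $\beta=2^{-s}p/m$. Eq. (7) gives $p\beta\ge2^{-b}$.

### B. The achievability part

Shared random bits allow us to balance the two terms in the definition of $T$.

**Lemma 7.** *Let $\rho_{RA}$, $\tau_{A'}$, $\omega_R$ and $\omega_{AA'}$ be states, and let $P$ be a projection on $AA'$. Suppose that*

$$0\le\rho^\circ\le P(\rho\otimes\tau)P,\qquad0\le\sigma^\circ\le\omega_R\otimes\omega_{AA'},$$

*with $\operatorname{Tr}\rho^\circ\le t_1$, $\operatorname{Tr}\sigma^\circ\le t_2$ and $F^2(\rho^\circ,\sigma^\circ)\ge f>0$. If $\ell$ is an integer with $\ell-2r\ge|\log(t_1/t_2)|$, then*

$$E_{\rm sc}(\rho\otimes\kappa^{\otimes\ell},r)\le\frac\ell2-r+\log\frac{\sqrt{t_1t_2}}f.$$

*The same bound holds for $\bar E_{\rm sc}$ if $\omega_R=\rho_R$, and for $E^{\rm std}_{\rm sc}$ if $A'$ is trivial.*

*Proof.* Two copies of $\kappa$ are decoupled exactly by rotating the two bits on $A$ into the Bell basis and discarding one qubit. Do this $\lfloor nr\rfloor$ times, leaving $k=n\ell-2\lfloor nr\rfloor$ copies of $\kappa$. With one flagged projection, apply $P^{\otimes n}$ and project $j$ of the remaining bits onto $|+\rangle$.

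For a projected bit, take $\frac12\pi\otimes|+\rangle\langle+|$ in the role of $\rho^\circ$ and $\pi\otimes|+\rangle\langle+|$ in the role of $\sigma^\circ$. For an untouched bit, take $\kappa$ and $\frac12\kappa\le\pi\otimes\pi$. Both pairs have squared fidelity $\frac12$. By monotonicity and Eq. (1), the performance is at least

$$\frac{f^n2^{-k}}{t_1^n2^{-j}+t_2^n2^{-(k-j)}}.$$

Since $k\ge n|\log(t_1/t_2)|$, some $j\in\{0,\dots,k\}$ brings the two terms in the denominator within a factor of two. The performance is then at least $\frac13(f/\sqrt{t_1t_2})^n2^{-k/2}$. On the shared bits we have used the actual marginal of $R$ and no catalyst. ∎

**Lemma 8.** *Suppose that $\mathcal G$ has a perfect model on $A'=\mathbb C^{d_0}$. Then there are a projection $P$ on $AA'$ and an operator $0\le\gamma^\circ\le P(\gamma\otimes\pi_{A'})P$ with*

$$\operatorname{Tr}\gamma^\circ\le2p/m,\qquad F^2\big(\gamma^\circ,\Psi_R\otimes P/\operatorname{Tr}P\big)=p/m.$$

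*Proof.* Let $P=\sum_x|x\rangle\langle x|\otimes\mathbb 1_N\otimes W_x$, so that $\operatorname{Tr}P=dd_0/m$. Let $\gamma^\circ$ be the marginal on $RAA'$ of

$$\big(P_{AA'}\otimes P^{\mathsf T}_{BB'}\big)|\psi\rangle|\Psi\rangle_{A'B'}.$$

Then $\gamma^\circ\le P(\gamma\otimes\pi)P$. The functional $X\mapsto\operatorname{Tr}[(P\otimes P^{\mathsf T})(X_{AB}\otimes\Psi_{A'B'})]$ takes the value $1/m$ on $\Psi$ and $1/m^2$ on $\mathbb 1/d^2$. It vanishes on $\Gamma$, because $W_xW_y=0$ on losing pairs. Eq. (9) now gives the trace bound. It also gives $\langle\Psi|_R\gamma^\circ|\Psi\rangle_R=(p/m)P/\operatorname{Tr}P$, which determines the fidelity. ∎

### C. The optimality part

For states $\rho_{RA}$ and $\omega_R$, define

$$\widehat Q(\rho,\omega_R)=\sup_{\tau,\,u,\,\omega}Q\big(u(\rho\otimes\tau)u^\dagger,\ \omega_R\otimes\omega\big).$$

The supremum is over all states $\tau_{A'}$, contractions $u:AA'\to\bar A$, and states $\omega_{\bar A}$. Applying Eq. (4) to $\tilde A$, and then Eq. (1), shows that every scheme satisfies

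$$T(\rho_{R\bar A},\omega_R\otimes\omega_{\bar A})\le|\tilde A|\,\widehat Q(\rho,\omega_R).\tag{10}$$

We first deal with classical labels shared by the two systems.

**Lemma 9.** *Let $\rho=\sum_{l=1}^L\lambda_l|l\rangle\langle l|_{R_0}\otimes|l\rangle\langle l|_{A_0}\otimes\rho^l_{RA}$, with states $\rho^l$ and probabilities $\lambda_l$. For a state $\omega_{R_0R}$, write $\langle l|\omega_{R_0R}|l\rangle=\mu_l\omega_R^l$ with states $\omega^l_R$. Then*

$$\widehat Q^2(\rho,\omega_{R_0R})\le3(\lceil\log L\rceil+1)\max_l\lambda_l\widehat Q^2(\rho^l,\omega^l_R).$$

*Proof.* Fix $\tau,u,\omega$. Put $u_l=u|l\rangle_{A_0}$ and $Q_l=Q(u_l(\rho^l\otimes\tau)u_l^\dagger,\omega_R^l\otimes\omega)$. Dephasing $R_0$ bounds the objective by $\sum_l\sqrt{\mu_l\lambda_l}\,Q_l$, whose square is at most $\sum_l\lambda_lQ_l^2$.

Let $k=\lceil\log L\rceil$. For fixed $l$, set $P_j=\{2^{-j-1}<u_lu_l^\dagger\le2^{-j}\}$ for $0\le j<k$, and $P_k=\{u_lu_l^\dagger\le2^{-k}\}$. Each $2^{j/2}P_ju_l$ is a contraction. Pinching $\bar A$ by these projections therefore gives

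$$Q_l\le\widehat Q(\rho^l,\omega_R^l)\sum_{j=0}^k\sqrt{2^{-j}\operatorname{Tr}P_j\omega}\le\widehat Q(\rho^l,\omega^l_R)\sqrt{(k+1)\big(2\operatorname{Tr}u_lu_l^\dagger\omega+1/L\big)}.$$

Square and sum, using $\sum_lu_lu_l^\dagger\le\mathbb 1$. ∎

The game enters in the next bound.

**Proposition 10.** *If $\mathsf M$ does not halt, then $\widehat Q^2(\gamma^{\otimes n},\Psi^{\otimes n})\le9\beta^n$ for all $n\ge0$.*

*Proof.* The case $n=0$ is trivial. Fix $\tau,u,\omega$, and let $|\Phi\rangle_{A'B'}$ purify $\tau$. Put $M=u^\dagger u$ and $|\Theta\rangle=|\Psi\rangle_{AB}^{\otimes n}|\Phi\rangle$.

*A local test.* Regard the vector $u|\psi\rangle^{\otimes n}|\Phi\rangle$ as a matrix $X$ from $B^nB'$ to $R^n\bar A$, and let $X_0=\langle\Psi|_R^{\otimes n}X$. With inverses taken on supports, $\sqrt{XX^\dagger}=X(X^\dagger X)^{-1/2}X^\dagger$. So the objective $Q$ satisfies

$$Q^2\le\big\|X_0(X^\dagger X)^{-1/2}X_0^\dagger\big\|_2^2=\operatorname{Tr}\Lambda\chi_0,$$

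where $\chi=(X^\dagger X)^{\mathsf T}$, $\chi_0=(X_0^\dagger X_0)^{\mathsf T}$ and $\Lambda=\chi^{-1/2}\chi_0\chi^{-1/2}$. This step is an instance of the Petz–sandwiched duality of [24].

The operators $\chi$ and $\chi_0$ are the marginals on $B^nB'$ before and after projecting $R^n$ onto $\Psi^{\otimes n}$. Hence $\chi_0\le\chi$, so $0\le\Lambda\le\mathbb 1$, and $\operatorname{Tr}\Lambda\chi=\operatorname{Tr}\chi_0\le p^n$. We have shown that

$$Q^2\le p^n\langle\Theta|M\otimes\Lambda|\Theta\rangle,\qquad\operatorname{Tr}\big[(M\otimes\Lambda)\big((\xi/p)^{\otimes n}\otimes|\Phi\rangle\langle\Phi|\big)\big]\le1.\tag{11}$$

*Projections on the catalyst.* For $x\in\mathcal X^n$, let $M_x=\operatorname{Tr}_{A^n}[M(|x\rangle\langle x|\otimes\pi_N^{\otimes n})]$. Define $\Lambda_y$ on $B'$ in the same way. Let $w(x,y)$ be the number of losing coordinates of $(x,y)$. Eqs. (9) and (11) give

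$$\sum_{x,y}K^{2w(x,y)}\langle\Phi|M_x\otimes\Lambda_y|\Phi\rangle\le V^{2n}.$$

Put $\delta=2^{-sn}$, $\theta=\delta m^{-n}$, $P_x=\{M_x\ge\theta\}$ and $\Pi_y=\{\Lambda_y\ge\theta\}$. By Eq. (7),

$$\sum_{w(x,y)>\eta n}\langle\Phi|P_x\otimes\Pi_y|\Phi\rangle\le\theta^{-2}V^{2n}K^{-2\eta n}\le\delta^C.\tag{12}$$

*The threshold game.* Consider the $n$-fold game that is won when $w(x,y)\le\eta n$. Classify the first player's answers by the string $(f_{q_iq_i'}(a_i))_i$. This shows that its degree is at most $2^nm^{\eta n}\le4^n\le1/\delta$. A union bound over the sets of $n-\lfloor\eta n\rfloor$ coordinates bounds its value by $2^n2^{-hn/2}<\delta^C$. Proposition 2 and Eq. (12) therefore imply

$$V^{-n}\sum_x\langle\Phi|P_x\otimes\Pi_x|\Phi\rangle<\delta m^{-n}=\theta.\tag{13}$$

Let $P=\sum_x|x\rangle\langle x|\otimes\mathbb 1\otimes P_x$, and define $\Pi$ similarly. The left side of Eq. (13) is $\|(P\otimes\Pi)\Theta\|^2$. The marginal of $\Theta$ on $A^nA'$ is $\pi\otimes\tau$, so

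$$\|\sqrt MP^\perp\Theta\|^2=V^{-n}\sum_x\operatorname{Tr}\tau P_x^\perp M_xP_x^\perp\le\theta.$$

Likewise $\|\sqrt\Lambda\,\Pi^\perp\Theta\|^2\le\theta$. Writing $\mathbb 1=P\otimes\Pi+P^\perp\otimes\mathbb 1+P\otimes\Pi^\perp$ gives $\|(\sqrt M\otimes\sqrt\Lambda)\Theta\|\le3\sqrt\theta$. By Eq. (11), $Q^2\le9p^n\theta=9\beta^n$. ∎

We now allow other states on the reference.

**Proposition 11.** *If $\mathsf M$ does not halt, then for all $n$ and all states $\omega_{R^n}$,*

$$\widehat Q^2(\gamma^{\otimes n},\omega_{R^n})\le9(16\beta)^n,\qquad\widehat Q^2(\gamma^{\otimes n},\xi^{\otimes n})\le9(16p\beta)^n.$$

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $\Xi_S=\Psi^{\otimes S}\otimes(\Psi^\perp)^{\otimes S^c}$ on $R^n$. Write $\Xi_S\omega_{R^n}\Xi_S=\mu_S\Psi^{\otimes S}\otimes\omega_S$, where $\omega_S$ is a state on the $k=n-|S|$ remaining copies of $R$. The pinching inequality $\omega_{R^n}\le2^n\sum_S\Xi_S\omega_{R^n}\Xi_S$ and operator monotonicity of the square root give

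$$\widehat Q^2(\gamma^{\otimes n},\omega_{R^n})\le8^n\max_S\mu_SQ_S^2,\qquad Q_S:=\widehat Q(\gamma^{\otimes n},\Psi^{\otimes S}\otimes\omega_S).\tag{14}$$

We bound $Q_S$ in two ways. First, regard the copies of $\gamma_{RA}$ outside $S$ as part of the catalyst, and their $R$ systems as part of $\bar A$. Proposition 10 gives $Q_S^2\le9\beta^{n-k}$.

Second, use $Q\le F$, move $u$ to the second argument, and trace out the catalyst and the copies in $S$. This bounds the objective by $F(\gamma^{\otimes k},\omega_S\otimes\omega')$, with $\operatorname{Tr}\omega'\le1$. By Eq. (8), $\gamma=p\,\Omega_R(\Psi_{R_1A}\otimes\pi_{R_2})\Omega_R$. Move $\Omega^{\otimes k}$ to the second argument and trace out $R_2^k$. Since $\|\Omega\Psi^\perp\|\le K$, the resulting product operator has trace at most $K^{2k}$. Its overlap with $\Psi^{\otimes k}_{R_1A}$ is at most $d^{-k}$ times its trace. Hence $Q_S^2\le(K^2/d)^k\le2^{-b^2k}$.

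Let $\beta_*=\beta$ in general. If $\omega_{R^n}=\xi^{\otimes n}$, then $\mu_S\le p^{n-k}$, and we let $\beta_*=p\beta$. In both cases $\beta_*\ge2^{-b}$. For $k\le n/b$, the first bound gives $\mu_SQ_S^2\le9\beta_*^{n-k}\le9(2\beta_*)^n$. For $k>n/b$, the second gives $Q_S^2\le2^{-bn}\le\beta_*^n$. Substitute these bounds into Eq. (14). ∎

### D. Last step

Set $c=\lfloor\log(m/p)\rfloor+s-4$ and $\ell=c+1+2g$. Then

$$16\beta\le2^{-c},\qquad\log(m/p)\le c-s+5,\qquad\ell-2r\ge c+1\quad(0\le r\le g).\tag{15}$$

Eq. (15) ensures the condition on $\ell$ in each application of Lemma 7 below.

*Proof of Theorem 4.* Take $\bar\rho=\gamma\otimes\kappa^{\otimes\ell}$ and $\bar e=\frac12(\ell+\lfloor\log(m/p^2)\rfloor+s-4)$.

If $\mathsf M$ does not halt, Lemma 9 and Proposition 11 give

$$\widehat Q^2(\bar\rho^{\otimes n},\bar\rho_R^{\otimes n})\le27(n\ell+1)\big(2^{-\ell}\,16p\beta\big)^n\le27(n\ell+1)2^{-2n\bar e}.$$

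Eq. (10) proves (i).

If $\mathsf M$ halts, apply Lemmas 7 and 8 with $\rho^\circ=\gamma^\circ$ and $\sigma^\circ=p\Psi\otimes P/\operatorname{Tr}P$. This is allowed because $p\Psi\le\xi=\gamma_R$. Here $t_1=2p/m$, $t_2=p$ and $f=p^2/m$, so

$$\bar E_{\rm sc}(\bar\rho,r)\le\tfrac12\big(\ell+\log(2m/p^2)\big)-r\le\bar e-r-g.\qquad∎$$

*Proof of Theorem 3.* We add a second branch whose exponent is known exactly. Using a label shared by the reference and the laboratory, define

$$\rho'=\frac12|00\rangle\langle00|_{R_0A_0}\otimes\gamma_{RA}+2^{-c-1}\sum_{l=1}^{2^c}|ll\rangle\langle ll|_{R_0A_0}\otimes\pi_R\otimes\pi_A.$$

Take $\rho=\rho'\otimes\kappa^{\otimes\ell}$ and $e=\frac12(\ell+c+1)$.

Projecting $A_0$ onto $|1\rangle$ leaves a product operator of trace $2^{-c-1}$. Lemma 7, with $t_1=f=2^{-c-1}$ and $t_2=1$, shows that for every machine

$$E_{\rm sc}(\rho,r)\le E^{\rm std}_{\rm sc}(\rho,r)\le e-r.$$

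Suppose that $\mathsf M$ does not halt. Apply Lemma 9 to all the labels and shared bits of $\rho^{\otimes n}$, which take at most $2^{2ne}$ joint values. A value in which $k$ labels are zero has probability $2^{-n\ell-n-c(n-k)}$. Its conditional state is $\gamma^{\otimes k}$ tensored with maximally mixed states. Trace out the additional reference systems, and include the additional laboratory systems in the catalyst. Proposition 11 then bounds $\widehat Q^2$ of the conditional state by $9\cdot2^{-ck}$. Thus, for every reference state $\omega$,

$$\widehat Q^2(\rho^{\otimes n},\omega)\le27(2ne+1)2^{-2ne}.$$

Eq. (10) gives $E_{\rm sc}(\rho,r)\ge e-r$, proving (i).

Suppose that $\mathsf M$ halts. Project the label onto $|0\rangle$ and apply the projection of Lemma 8. Lemma 7 applies with $t_1=p/m$, $f=t_1/2$ and $t_2=1$, and gives

$$E_{\rm sc}(\rho,r)\le\tfrac12\big(\ell+\log(4m/p)\big)-r\le e-r-g.$$

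For a standard scheme, we take the catalyst from other copies of the source. Choose $j$ with $d^j\ge d_0$, and project the labels of $j+1$ copies of $\rho'$ onto $|0,1,\dots,1\rangle$. The last $j$ systems $A$ are then maximally mixed and independent of everything else. Project them onto a subspace $\mathbb C^{d_0}\otimes\mathbb C^{\lfloor d^j/d_0\rfloor}$, which has weight $w\ge\frac12$. Use its first factor as $A'$ in Lemma 8.

These steps together form one projection. We may apply Lemma 7 to $\rho'^{\otimes(j+1)}$, with $(j+1)\ell$ shared bits, rate $(j+1)r$, and

$$t_1=w\,2^{-j(c+1)}p/m,\qquad f=t_1/2,\qquad t_2=1.$$

Dividing by the block length, and discarding leftover copies, yields

$$E^{\rm std}_{\rm sc}(\rho,r)\le\frac\ell2-r+\frac{j(c+1)+\log(8m/p)}{2(j+1)}<e-r,$$

because $\log(8m/p)\le c-s+8<c+1$. ∎

## VI. Proof of Proposition 2

Pad the two spaces to equal dimension and use a Schmidt basis. We then regard $\Phi$ as a positive semidefinite matrix with $\operatorname{Tr}\Phi^2=1$. After transposing each $\Pi_y$, the expectation of $P_x\otimes\Pi_y$ becomes $\operatorname{Tr}|P_x\Phi\Pi_y|^2$. Below, $\mathbb E$ averages over independent uniform questions $q,q'$.

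### A. Selecting one scale

For $t\in\{2^j:j\in\mathbb Z\}$, let $P_x^t\le P_x$ and $\Pi_x^t\le\Pi_x$ project onto the left and right singular vectors of $P_x\Phi\Pi_x$ with singular values in $[t,2t)$. Define

$$N_t=\frac1{|\mathcal Q|}\sum_x\operatorname{rank}P^t_x,\qquad\epsilon_t=\sum_{(x,y)\ \mathrm{losing}}\operatorname{Tr}|P_x^t\Phi\Pi^t_y|^2,\qquad\varphi(z)=\min\{z,z^4\}.$$

The hypotheses give $\sum_t4t^2N_t\ge\delta$ and $\sum_t\epsilon_t\le\delta^C$. Summing two geometric series for each eigenvalue gives $\sum_tt^2\operatorname{Tr}\varphi(\Phi/t)\le4$. Hence some $t$ satisfies

$$4t^2N_t\ge\frac\delta2\Big(\frac{t^2}4\operatorname{Tr}\varphi(\Phi/t)+\delta^{-C}\epsilon_t\Big)>0.$$

Fix this $t$ and replace $\Phi$ by $\Phi/t$. From now on use the rescaled trace $\operatorname{tr}=\operatorname{Tr}/N_t$, also in the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The operator norm is $\|\cdot\|$.

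Let $u_q$ map a vector $z$ to $(P^t_{(q,a)}z)_a\in\bigoplus_a\operatorname{ran}P^t_{(q,a)}$. Define $v_q$ in the same way from $\Pi^t$. Put

$$n_q=\|u_q\|_2^2=\|v_q\|_2^2,\qquad G_{qq'}=u_q\Phi v_{q'}^\dagger.$$

The target spaces of $u_q$ and $v_q$ have dimension $N_tn_q$. The matrix $G_{qq'}$ has blocks indexed by answer pairs. For such a matrix $X$, let $X^w$ retain only the winning blocks. The choice of $t$ gives

$$\mathbb E\,n_q=1,\qquad\operatorname{tr}\varphi(\Phi)\le\delta^{-2},\qquad\|G_{qq'}-G^w_{qq'}\|_2^2\le\delta^{C-2}.\tag{16}$$

We need two truncations. For $\lambda\ge1$, let $L_q(\lambda)=\{u_qu_q^\dagger\le\lambda\}$. Let $L'_q(\lambda)$ project onto the intersection of the range of $\{v_qv_q^\dagger\le\lambda\}$ with the kernel of $\{\Phi>\lambda\}v_q^\dagger$. Counting large eigenvalues with Eq. (16), we obtain

$$\|L_qu_q\|\le\lambda^{1/2},\qquad\|\Phi v_q^\dagger L'_q\|\le\lambda^{3/2},\qquad\mathbb E\big(\operatorname{tr}L_q^\perp+\operatorname{tr}L_q'^\perp\big)\le\frac{2}{\delta^2\lambda}.\tag{17}$$

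### B. From equal questions to independent questions

Let $\nu(X)=\operatorname{tr}f(X^\dagger X)$, where $f(z)=\min\{z,1\}$. The standard singular value inequalities [25] give three properties:

- multiplication by contractions does not increase $\nu$;
- a perturbation of rank $k$ changes $\nu$ by at most $k/N_t$;
- $\sqrt\nu$ is $1$-Lipschitz for $\|\cdot\|_2$.

For equal questions, the winning relation between distinct answers is a graph that can be colored with at most $1/\delta$ colors. Restricted to one color, $G^w_{qq}$ is block diagonal with all singular values at least $1$. Choosing the color of largest total dimension gives $\nu(G_{qq}^w)\ge\delta n_q$. By Eq. (16), $\mathbb E\,\nu(G_{qq})\ge\delta/2$.

In this subsection take $\lambda=\delta^{-4}$ in both truncations. Eq. (17) gives

$$\mathbb E\|L_qG_{qq}L'_q\|_2^2\ge\delta/2-2\delta^2\ge\delta/4.\tag{18}$$

Put $Z_q=u_q^\dagger L_qu_q$, $Z'_q=v_q^\dagger L'_qv_q$ and $\Phi_0=\Phi\{\Phi\le\lambda\}$. Then

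$$\|L_qG_{qq'}L'_{q'}\|_2^2=\operatorname{tr}Z_q\Phi_0Z'_{q'}\Phi_0,\qquad\operatorname{tr}\Phi_0^4\le\lambda^3\delta^{-2}=\delta^{-14}.$$

Both $Z_q$ and $Z'_q$ have operator norm at most $\lambda$. Their averages $Z$ and $Z'$ satisfy $\operatorname{tr}Z\le1$ and $\operatorname{tr}Z'\le1$.

Consider the seminorm $[X]=(\mathbb E\operatorname{tr}Z_qXZ'_qX^\dagger)^{1/2}$. Eq. (18) says that $[\Phi_0]\ge\sqrt\delta/2$. Let $S=\{Z\ge\delta^{26}\}$ and $S'=\{Z'\ge\delta^{26}\}$. By Cauchy–Schwarz,

$$[S^\perp\Phi_0]^2\le\lambda\|S^\perp Z\|_2\|\Phi_0^2\|_2\le\delta^{-4}\delta^{13}\delta^{-7}=\delta^2.$$

In the same way, $[S\Phi_0S'^\perp]\le\delta$. Hence $[S\Phi_0S']\ge\sqrt\delta/2-2\delta\ge\delta$, and

$$\delta^2\le\lambda^2\operatorname{tr}S\Phi_0S'\Phi_0\le\delta^{-60}\operatorname{tr}Z\Phi_0Z'\Phi_0=\delta^{-60}\,\mathbb E\|L_qG_{qq'}L'_{q'}\|_2^2.$$

Since $\|L_qG_{qq'}L'_{q'}\|\le\lambda^2$, it follows that $\mathbb E\,\nu(G_{qq'})\ge\lambda^{-4}\delta^{62}=\delta^{78}$. Using Eq. (16) again,

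$$\mathbb E\,\nu(G^w_{qq'})\ge\delta^{79}.\tag{19}$$

### C. Constructing a strategy

The truncations mix answer blocks, so we need a bounded witness for the winning weight. Fix $(q,q')$. Write $G^w=\sum_iG_i$, where $G_i$ retains the rows whose answers lie in class $i$. Define

$$H=\sum_iG_i\,\tilde f(G_i^\dagger G_i),\qquad Y=H^\dagger G^w=\sum_if(G_i^\dagger G_i),$$

where $\tilde f(z)=1/\max\{1,z\}$. Within a class, the winning blocks form a rectangle, so $H$ is supported on winning blocks. Each column block occurs in at most $1/\delta$ rectangles, so

$$H^\dagger H\le Y\le\delta^{-1}\mathbb 1,\qquad\mathbb E\|H\|_2^2\le\delta^{-1}.\tag{20}$$

Rotfel'd's inequality [25] states that $\operatorname{Tr}f$ is subadditive on positive semidefinite matrices when $f$ is nonnegative and concave. It gives $\operatorname{tr}Y\ge\nu(G^w)$. By Eq. (19), the functional $\mathcal I(X)=\mathbb E\operatorname{Re}\operatorname{tr}H^\dagger X$ satisfies $\mathcal I(G^w)\ge\delta^{79}$.

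Now set

$$L=L_q(\delta^{-414}),\qquad L'=L'_{q'}(\delta^{-84}),\qquad J=\{\Phi\ge\delta^{81}\},$$

and abbreviate $u=u_q$, $v=v_{q'}$. We pass from $G^w$ to $X=LuJ\Phi v^\dagger L'$ in four steps. Eqs. (16), (17) and (20) bound the changes by

$$\begin{aligned}
|\mathcal I(G^wL'^\perp)|&=\mathbb E\operatorname{tr}YL'^\perp\le2\delta^{81},\\
|\mathcal I((G-G^w)L')|&\le\delta^{-1}\delta^{(C-2)/2},\\
|\mathcal I(uJ^\perp\Phi v^\dagger L')|&\le\delta^{-1}\delta^{81}\,\mathbb E\sqrt{n_qn_{q'}}\le\delta^{80},\\
|\mathcal I(L^\perp uJ\Phi v^\dagger L')|&\le\delta^{-1}\delta^{-126}\,\mathbb E\|L^\perp u\|_1\le\delta^{80}.
\end{aligned}$$

For the last line, every nonzero singular value of $L^\perp u$ exceeds $\delta^{-207}$, so $\|L^\perp u\|_1\le\delta^{207}n_q$. Thus $\mathcal I(X)\ge\delta^{79}-4\delta^{80}\ge\delta^{80}$. Since $H$ is supported on winning blocks, Cauchy–Schwarz and Eq. (20) give $\mathbb E\|X^w\|_2^2\ge\delta^{161}$.

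By Eq. (17), the operators $U_q=\delta^{207}LuJ$ and $U'_{q'}=\delta^{126}L'v\Phi J$ are contractions. Each depends on only one question, and $U_qU_{q'}'^\dagger=\delta^{333}X$.

Let the players share a maximally entangled state on the range of $J$. They use the effects $U_q^\dagger\mathbb 1_aU_q$ and $(U_{q'}'^\dagger\mathbb 1_{a'}U'_{q'})^{\mathsf T}$, completed arbitrarily to measurements. Here $\mathbb 1_a$ projects onto answer block $a$. Eq. (16) gives $\operatorname{tr}J\le\delta^{-326}$, so they win with probability at least

$$\frac{\delta^{666}\,\mathbb E\|X^w\|_2^2}{\operatorname{tr}J}\ge\delta^{666+161+326}\ge\delta^C.\qquad∎$$

## VII. Conclusion and Discussion

We have shown that the trace-distance strong converse exponent of catalytic decoupling is uncomputable. With the reference marginal fixed, the sandwiched Rényi mutual information gives a general lower bound, which is exact for a classical reference. No computable correction makes it exact for all states. Expressions containing a limit or an optimization over unbounded dimension are not excluded, but they cannot provide an algorithm.

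For standard decoupling we have proved less. The gap in Theorem 3 shrinks with the dimension of the perfect model, so it gives undecidability of a comparison. Whether $E^{\rm std}_{\rm sc}$ can be approximated remains open, as does the standard setting with a fixed reference marginal.

The question of [1] also concerns privacy amplification with an optimized hash function. Our construction uses quantum operations on $A$ in an essential way and does not settle that case.

## Appendix: Proof of Lemma 1

We use two known theorems.

*$\mathsf{MIP}^*=\mathsf{RE}$* [6, Section 12.2]. From $\mathsf M$ one can compute a two-player game $\mathcal G_0$, with a rational question distribution that need not be a product. If $\mathsf M$ does not halt, its entangled value is at most $\frac12$. If $\mathsf M$ halts, it has a perfect finite-dimensional strategy that is projective, consistent and commuting in the sense of [6].

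Consistency means that each measurement operator acts on the shared state in the same way from either side. Restrict this strategy to the support of its reduced state. We obtain projective measurements $\{A^i_a\}$ and $\{B^j_b\}$ on one space, with $A^i_aB^j_b=0$ for every *forbidden tuple* $(i,j,a,b)$. By this we mean a losing tuple whose questions occur with positive probability.

*Parallel repetition* [7]. There is an absolute constant $c_0>0$ such that every game with independent questions and $\operatorname{val}(\mathcal G)\le1-\epsilon$ satisfies $\operatorname{val}(\mathcal G^k)\le2^{-c_0\epsilon^3k/\log|\mathcal A|}$.

We may assume that the two question sets of $\mathcal G_0$ are disjoint, and that both answer sets are $\{1,\dots,m_0\}$ with $m_0\ge3$. Define $\mathcal G_1$ with the same answer set. Its question set $\mathcal Q$ consists of all original questions and all forbidden tuples. For each forbidden tuple $z=(i,j,a,b)$, impose these rules:

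- on questions $(i,z)$, the first answer must be $a$ if and only if the second is $1$;
- on questions $(z,j)$, the first answer must be $2$ if and only if the second is $b$.

Equal questions require equal answers, and all other question pairs are accepted. This is an equality game.

If $\mathsf M$ halts, keep the measurements for the original questions. For $z$, assign $A^i_a$, $B^j_b$ and $\mathbb 1-A^i_a-B^j_b$ to the answers $1$, $2$ and $3$, and assign zero to the others. This is a perfect model.

Suppose that $\mathsf M$ does not halt. Take a strategy for $\mathcal G_1$ with state $|\phi\rangle$ and, after dilation, projective measurements $M$ and $M'$ for the two players. Let $\epsilon$ be its largest losing probability on any question pair. For each forbidden tuple $z=(i,j,a,b)$,

$$\|(M^i_a-M'^z_1)\phi\|^2\le\epsilon,\qquad\|(M'^j_b-M^z_2)\phi\|^2\le\epsilon,\qquad\langle\phi|M^z_2\otimes M'^z_1|\phi\rangle\le\epsilon.$$

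Hence $\langle\phi|M^i_a\otimes M'^j_b|\phi\rangle\le3\sqrt\epsilon$. The induced strategy for $\mathcal G_0$ loses with probability at most $3m_0^2\sqrt\epsilon$, and this must be at least $\frac12$. Therefore

$$\operatorname{val}(\mathcal G_1)\le1-\frac1{36m_0^4|\mathcal Q|^2}.$$

By parallel repetition, we can compute $k$ such that $\mathcal G=\mathcal G_1^k$ satisfies $\operatorname{val}(\mathcal G^n)\le2^{-hn}$ for all $n$ whenever $\mathsf M$ does not halt. Products of equality games are equality games, and tensor products of perfect models are perfect models. ∎

## References

[1] K. Li and Y. Yao, Operational interpretation of the sandwiched Rényi divergence of order 1/2 to 1 as strong converse exponents, arXiv:2209.00554.

[2] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).

[3] M. M. Wilde, A. Winter and D. Yang, Commun. Math. Phys. **331**, 593 (2014).

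[4] A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, Proc. R. Soc. A **465**, 2537 (2009).

[5] C. Majenz, M. Berta, F. Dupuis, R. Renner and M. Christandl, Phys. Rev. Lett. **118**, 080503 (2017).

[6] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, MIP\* = RE, arXiv:2001.04383.

[7] R. Jain, A. Pereszlényi and P. Yao, A parallel repetition theorem for entangled two-player one-round games under product distributions, arXiv:1311.6309.

[8] M. Mosonyi and T. Ogawa, Strong converse exponent for classical-quantum channel coding, arXiv:1409.3562.

[9] R. Salzmann and N. Datta, Total insecurity of communication via strong converse for quantum privacy amplification, arXiv:2202.11090.

[10] Y.-C. Shen, L. Gao and H.-C. Cheng, Strong converse for privacy amplification against quantum side information, arXiv:2202.10263.

[11] H.-C. Cheng, L. Gao, S.-B. Li and H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468.

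[12] B. Regula and H.-C. Cheng, Sharp one-shot bounds and optimal exponents of universal randomness extraction, arXiv:2611.33270.

[13] M. Berta and Y. Yao, Strong converse exponents of partially smoothed information measures, arXiv:2505.06050.

[14] Strong converse exponent of quantum information decoupling, arXiv:2612.39191.

[15] Strong converse exponents of quantum convex splitting and related tasks, arXiv:2612.38882.

[16] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, Playing games with multiple access channels, Nat. Commun. **11**, 1497 (2020).

[17] A. Bhattacharyya, A. Mehta and Y. Zhao, On the undecidability of quantum channel capacities, arXiv:2601.22471.

[18] The uncomputability of quantum capacity, arXiv:2612.19998.

[19] L. Mančinska, D. E. Roberson and A. Varvitsiotis, On deciding the existence of perfect entangled strategies for nonlocal games, Chicago J. Theor. Comput. Sci. (2016).

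[20] T. Vidick, Almost synchronous quantum correlations, J. Math. Phys. **63**, 022201 (2022).

[21] K. M. R. Audenaert et al., Phys. Rev. Lett. **98**, 160501 (2007).

[22] M. Hayashi and M. Tomamichel, J. Math. Phys. **57**, 102201 (2016).

[23] F. Leditzky, M. M. Wilde and N. Datta, Strong converse theorems using Rényi entropies, arXiv:1506.02635.

[24] M. Tomamichel, M. Berta and M. Hayashi, J. Math. Phys. **55**, 082206 (2014).

[25] R. Bhatia, *Matrix Analysis* (Springer, 1997).
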